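# Learning Linear Causal Abstractions from Few Paired Samples: A Computational Threshold at One Third

Claude

*Autonomous unpublished manuscript*

## Abstract

Observations of a system are often plentiful at the low level and scarce at the high level. Abs-LiNGAM learns a linear abstraction of a linear causal model on $d$ variables from $d$ paired observations, and $N$ suffice if the concrete variables come in known blocks of size at most $N$. Since a concrete model constrains its abstractions, far fewer observations can be enough for identification. We determine how much of this saving is available to efficient algorithms. First, given the concrete model and its blocks, we recover every identified abstraction in polynomial time from $n>N/3$ paired samples. Then, we show that the problem is NP-hard at $n=N/3$. This holds for random noiseless samples that identify the abstraction, even if only the signs of the abstract effects are requested. Finally, for blocks of any size, we give an algorithm with running time $d^{O(d/n)}$. For $n\ge d^{\Omega(1)}$, its exponent is optimal up to a constant factor under the randomized Exponential Time Hypothesis.

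## 1 Introduction

A causal abstraction summarizes a large Structural Causal Model (SCM) by a smaller one that responds consistently to interventions (Beckers and Halpern, 2019). For linear SCMs, Massidda et al. (2024) show that a linear abstraction splits the concrete variables into ordered blocks and ties the parameters of the two models by one vector equation per abstract edge. Their method, Abs-LiNGAM, learns both models from many concrete samples and a few *paired* samples, in which the abstract variables are also observed.

Abs-LiNGAM fits the abstraction function by least squares. This takes $d$ paired samples for $d$ concrete variables, or $N$ if the blocks are known and have size at most $N$. Some instances need that many. Others are identified by as few as two samples, through the edge equations that least squares ignores (Example 1).

We ask whether the abstraction can be computed whenever the samples identify it. To isolate the role of the $n$ paired samples, we give the learner the exact concrete model and its blocks. Our contributions are the following.

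1. We prove that each parent left undetermined by a linear test uses up $n-1$ dimensions of its child's block (Lemma 1). This gives a polynomial-time algorithm for $n>N/3$ (Theorem 1) and a $d^{O(d/n)}$-time algorithm in general (Theorem 2).
2. We construct faithful models on which learning is NP-hard at $n=N/3$ (Theorem 3). The threshold is therefore exact to a single sample. The main step is to simulate random paired samples without knowing the abstraction that they identify (Lemma 5).
3. We rule out time $d^{o(d/n)}$ under the randomized Exponential Time Hypothesis (Theorem 4). Hence polynomial time covers all identified instances when $n$ is any constant fraction of $d$, but not when $n=o(d)$.

## 2 Background

The concrete model is an acyclic linear SCM $X=W^\top X+E$ on $d$ variables, whose exogenous terms are independent and have densities. The variables are partitioned into blocks $\Pi_1,\dots,\Pi_b$ of sizes $N_1,\dots,N_b$, and $W$ is block upper triangular. We put $N=\max_jN_j$. For $i<j$, we write $i\to j$ if $W_{ij}\ne0$, and we set

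$$A_{ij}=W_{ij}(I-W_{jj})^{-1}.$$

An abstraction function $T=\operatorname{diag}(t_1,\dots,t_b)$ defines the abstract variables $Y_j=t_j^\top X_{\Pi_j}$. The abstract weights form a matrix $M=(m_{ij})$. We write $\mathbb R^*$ for the nonzero reals.

**Definition 1 (Admissible Pair).** A pair $(T,M)$ is *admissible* if no vector $s_j=(I-W_{jj})^{-1}t_j$ has a zero entry, $m_{ij}\neq0$ exactly when $i\to j$, and

$$A_{ij}t_j=m_{ij}t_i\qquad\text{for all } i\to j. \tag{1}$$

Massidda et al. (2024, Section 3) derive these conditions for linear abstractions, after discarding the variables outside all blocks. They assume causal sufficiency, faithfulness, and no cancelling paths towards abstract variables.

Conversely, (1) and the mechanisms of $\Pi_j$ give $Y_j=\sum_im_{ij}Y_i+s_j^\top E_{\Pi_j}$. An admissible pair is thus consistent under interventions that fix the entire supports of some of the $t_j$. We use this intervention domain throughout. Fan and Zhang (2026) explain why partial interventions must be excluded.

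Changing the units of the abstract variables replaces $t_j$ by $\rho_jt_j$ and $m_{ij}$ by $m_{ij}\rho_j/\rho_i$, with all $\rho_j\in\mathbb R^*$. We call this a *rescaling*.

Since samples are real numbers, algorithms may use rational constants, arithmetic, comparisons, and draws of uniform or exponential variables. An algorithm runs in *time* $\tau$ if it makes at most $\tau$ such steps and, when its inputs and draws are rationals of length at most $\ell$, it only produces numbers of length $(\tau\ell)^{O(1)}$. The second requirement excludes tricks such as repeated squaring. Outputs that are algebraic over the input may be given symbolically. Our upper and lower bounds both use this model.

Our hardness assumptions are the standard ones for Turing machines. The first is $\mathrm{NP}\ne\mathrm{RP}$. The second is the randomized Exponential Time Hypothesis (rETH): for some $\varepsilon>0$, 3-SAT on $\nu$ variables has no randomized algorithm with running time $O(2^{\varepsilon\nu})$.

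## 3 Learning from Few Paired Samples

We first state the learning problem (Section 3.1). We then bound the part of it that a linear test leaves unsolved (Section 3.2) and derive the two algorithms (Section 3.3).

### 3.1 Identification from Paired Samples

Fix an admissible pair $(T,M)$, which we call the true pair. The learner receives the concrete model, the blocks, and $n$ independent paired samples. Let $D_j\in\mathbb R^{n\times N_j}$ collect the observations of $\Pi_j$, and let $y_j=D_jt_j$ collect those of $Y_j$.

**Definition 2 (Fitting Pair).** An admissible pair $(T',M')$ *fits* the samples if $D_jt_j'=y_j$ for all $j$. The samples *identify* the abstraction if only the true pair fits.

We do not ask competing pairs to be faithful.

**Example 1 (Identification).** A single block without edges needs $N$ samples. At the other extreme, suppose that the abstract graph is connected, all blocks have size $N$, and $A_{ij}$ is invertible on every edge. Then the samples almost surely identify the abstraction as soon as $b(n-1)\ge N-1$ (Appendix B.1). Two samples suffice if $b\ge N-1$.

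### 3.2 The Residual Graph

By (1), the observations of a parent also constrain its child: $D_iA_{ij}t_j$ must be parallel to $y_i$. This condition is linear in $t_j$ and does not involve the unknown weight $m_{ij}$. Algorithm 1 collects these conditions and passes them towards the roots.

> **Algorithm 1: Subspace Pruning**
>
> **Input:** Concrete weights $W$, blocks, paired samples $(D_j,y_j)_j$.
>
> **Result:** Subspaces $U_j\subseteq\mathbb R^{N_j}$.
>
> 1. For each $j$, set $V_j=\{v: D_jv\in\mathbb Ry_j\text{ and }D_iA_{ij}v\in\mathbb Ry_i\text{ for all }i\to j\}$.
> 2. For $i=b,\dots,1$, let $U_i$ be a space of least dimension among $V_i$ and the spaces $A_{ij}V_j$ and $A_{ij}U_j$ with $i\to j$.

Each $U_i$ is the image of some $V_j$ under a product of fewer than $b$ of the matrices $A$, so the algorithm runs in polynomial time. We call a node $i$ *solved* if $\dim U_i=1$. The *residual graph* is the abstract graph restricted to the unsolved nodes.

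**Lemma 1 (Parent Budget).** Almost surely, the following hold.

1. Every fitting pair has $t_i'\in U_i$ for all $i$, and $t_i'=t_i$ for all solved $i$.
2. If $i\to j$, then $\dim U_i\le\dim A_{ij}U_j\le\dim U_j$.
3. If $j$ has $k\ge1$ unsolved parents, then $2\le\dim U_j\le N_j-(k+1)(n-1)$.

*Proof.* See Appendix B.1. ∎

Now let $K$ be a connected component of the residual graph, and let $\mu$ assign nonzero weights to its edges. We call $\mu$ *feasible* if there are vectors $(v_j)_{j\in K}$ such that

$$
\begin{aligned}
&A_{ij}v_j=\mu_{ij}v_i &&\text{for each edge } i\to j\text{ of }K,\\
&A_{ij}v_j\in\mathbb R^*t_i &&\text{for each solved parent } i\text{ of }j\in K,\\
&D_jv_j\in\mathbb R^*y_j,\quad (I-W_{jj})^{-1}v_j\in(\mathbb R^*)^{N_j} &&\text{for each } j\in K.
\end{aligned}\tag{2}
$$

**Lemma 2 (Linearization).** Almost surely, the fitting pairs are exactly those obtained by choosing a solution $(\mu,v)$ of (2) on each component and rescaling it so that $D_jv_j=y_j$. For a given $\mu$, one can test feasibility and find a solution in polynomial time.

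*Proof.* See Appendix B.2. ∎

### 3.3 Upper Bounds

It remains to find feasible weights. On a tree, all weights can be rescaled to one. Every undirected cycle contains a node with two parents. When $N<3n$, Lemma 1 confines such a node to a plane, and the cycles reduce to a quadratic equation.

**Theorem 1 (Above One Third).** If $n>N/3$, a deterministic polynomial-time algorithm almost surely returns a fitting pair and decides whether the samples identify the abstraction.

*Proof.* See Appendix B.3. ∎

For smaller $n$, Lemma 1 still limits the residual graph to $d/(n-1)$ edges, however dense the abstract graph is.

**Theorem 2 (Time for Samples).** If $2\le n\le d$, a deterministic algorithm almost surely returns a fitting pair in time $d^{O(d/n)}$.

*Proof.* See Appendix B.4. ∎

Both algorithms return the true pair whenever it is identified.

## 4 Limits of Efficient Learning

To match these bounds, we encode a formula in edge equations (Section 4.1), hide its solution from the samples (Section 4.2), and derive the lower bounds (Section 4.3). We only use instances in which the learner has all the information it needs.

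**Definition 3 (Determined Instance).** An instance is *$n$-determined* if

1. all admissible pairs have the same $M$ up to rescaling,
2. $n$ paired samples almost surely identify the abstraction, and
3. both models are faithful and no paths towards an abstract variable cancel.

A learner *succeeds* on such an instance if, with probability at least $2/3$, it outputs the sign pattern of some rescaling of $M$.

### 4.1 Line Systems

**Definition 4 (Line System).** A *line system* is a directed multigraph without loops, with a dimension $h_i$ for each vertex $i$ and an integer matrix $B_j\in\mathbb Z^{h_{i'}\times h_i}$ for each arrow $j$ from $i$ to $i'$. A *solution* consists of nonzero vectors $u_i\in\mathbb R^{h_i}$ such that each arrow satisfies $B_ju_i=\lambda_ju_{i'}$ for some $\lambda_j\ne0$.

The system is *rigid* if it has exactly one solution up to rescaling each vector, and this solution can be scaled to have all entries in $\{\pm1\}$ and all first entries equal to $1$.

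For a rigid system, $u_i$ and the *multipliers* $\lambda_j$ always refer to this scaling. The *norm* of a line system is the largest absolute row sum of its matrices. It bounds every $|\lambda_j|$.

**Example 2 (One Bit).** Join two vertices of dimension two by parallel arrows carrying the identity and the coordinate swap. Up to scale, a solution puts the same eigenvector $(1,x)$ of the swap on both vertices. The eigenvalue $x=\pm1$ stores one bit.

A *1-in-3 formula* is a list of triples of literals, and it is satisfied when exactly one literal of each triple is true. It has *size* $\nu$ if it has at most $\nu$ variables and at most $\nu$ clauses. We encode true as $+1$ and false as $-1$.

**Lemma 3 (Encoding).** Let $\varphi$ be a uniquely satisfiable 1-in-3 formula of size $\nu$, and let $x$ be one of its variables. One can construct a rigid line system with parallel arrows $j,j'$ such that the sign of $\lambda_j\lambda_{j'}$ is the value of $x$. The construction takes time polynomial in the size of its output, which can have either of the following forms.

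- **(a)** There are $O(\nu)$ vertices and arrows. The norm and all dimensions are at most $3$, and some arrow has a tail of dimension $3$.
- **(b)** For a chosen integer $q\ge2$ and $k=\lceil\nu/q\rceil$, there are $O(k)$ vertices, each of out-degree at most $4$. The norm is at most $2^q$, and $\sum_ih_i=O(k2^q+\nu\log\nu)$.

*Proof.* See Appendix B.5. ∎

### 4.2 Hiding a Solution from the Samples

We turn a rigid line system into a causal model with one abstract variable for each vertex and one for each arrow. The parents of an arrow are its two ends.

For an arrow $j$, let $h_j$ and $u_j$ be those of its tail. For an end $i$ of $j$, let $(B_{ij},\lambda_{ij})$ equal $(I,1)$ if $i$ is the tail and $(B_j,\lambda_j)$ if $i$ is the head. In both cases $B_{ij}u_j=\lambda_{ij}u_i$.

The block of every vertex or arrow $a$ contains a *core* of $h_a$ coordinates and a *mask* of $n-1$ coordinates. The block of an arrow also contains a *copy* of $n-1$ coordinates for each of its ends. Thus

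$$N_i=h_i+(n-1)\ \text{ for vertices},\qquad N_j=h_j+3(n-1)\ \text{ for arrows}. \tag{3}$$

Let $d$ be at least the total size of these blocks and at least the norm. Any leftover variables become isolated singleton blocks with $t=1$. They play no further role.

Put $\Gamma=10^8d^8$. Let $\Gamma_a=\Gamma$ for vertices and $\Gamma_a=\Gamma^2$ for arrows, and let $\Delta_a=\operatorname{diag}(\Gamma_a,1,\dots,1)$ act on the core of $a$. The only nonzero blocks of $W$ are those with $i$ an end of $j$. For $v\in\mathbb R^{N_j}$, they are given by

$$
\operatorname{core}(W_{ij}v)=\Delta_iB_{ij}\Delta_j^{-1}\operatorname{core}(v),\qquad
\operatorname{mask}(W_{ij}v)=\operatorname{copy}_i(v). \tag{4}
$$

In particular, $A_{ij}=W_{ij}$, and $W$ can be written down without knowing the solution. The exogenous terms are exponential, with means $\sigma_1,\dots,\sigma_d$ drawn independently and uniformly from $[1,2]$ and revealed to the learner.

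To choose the true pair, draw independent vectors $w_a$ uniformly from $[\Gamma_a,2\Gamma_a]^n$ and write $w_a=(\Gamma_a\alpha_a,p_a)$, so that $\alpha_a\in[1,2]$. Then set

$$
\operatorname{core}(t_a)=\alpha_a\Delta_au_a,\qquad
\operatorname{mask}(t_a)=p_a,\qquad
m_{ij}=\lambda_{ij}\frac{\alpha_j}{\alpha_i},\qquad
\operatorname{copy}_i(t_j)=m_{ij}p_i. \tag{5}
$$

We call the result the *padded instance*. Its concrete weights are ratios of integers of magnitude $d^{O(1)}$. The entries of each $t_a$ have magnitude between $1$ and $d^{O(1)}$.

**Lemma 4 (Padding).** The padded instance of a rigid line system is almost surely $n$-determined.

*Proof.* See Appendix B.6. ∎

The *front* of a block consists of its first core coordinate and its mask. On these $n$ coordinates, $t_a$ equals $w_a$, which does not depend on the solution. The front has enough freedom to absorb the contribution of all other coordinates to $n$ samples.

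Let $\mathbf E\in\mathbb R^{n\times d}$ hold the exogenous values of the samples, so that the concrete data are $D=\mathbf E(I-W)^{-1}$. Let $\Phi_a$ be the $n\times n$ submatrix of $\mathbf E$ on the front of $a$.

**Lemma 5 (Simulation).** Put $\tilde y_a=\Phi_aw_a$. Over the random choice of the padded instance and its samples, the laws of $(\sigma,D,y)$ and $(\sigma,D,\tilde y)$ are within total variation distance $1/20$.

*Proof.* See Appendix B.7. ∎

### 4.3 Lower Bounds

Two parallel arrows form a four-cycle in the abstract graph. The product of its weights has the sign of $\lambda_j\lambda_{j'}$ under every rescaling. A learner run on simulated samples therefore reveals this sign.

**Lemma 6 (Reduction).** Suppose that a learner runs in time $\tau$ and succeeds with $n$ samples on the $n$-determined padded instances of a rigid line system. Then, given the system and parallel arrows $j,j'$, a randomized Turing machine finds the sign of $\lambda_j\lambda_{j'}$ with probability at least $3/5$ in time $(\tau d)^{O(1)}$.

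*Proof.* See Appendix B.8. ∎

By (3), cores of dimension three give blocks of size $3n$, which is the first size that Theorem 1 does not cover.

**Theorem 3 (Hardness at One Third).** Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner succeeds with $n$ paired samples on all $n$-determined instances with $N=3n$. This holds for each fixed $n\ge1$. For each fixed $\varepsilon>0$, it also holds when restricted to instances with $n\ge d^{1-\varepsilon}$.

*Proof.* See Appendix B.9. ∎

On these instances, the concrete model and its blocks already determine the abstract model up to units. Computing it is hard with any number of paired samples from $0$ to $N/3$, and takes polynomial time with one more.

**Theorem 4 (Optimal Trade-off).** Let $n=n(d)$ be nondecreasing and computable in time $d^{O(1)}$, with $n=o(d)$ and $n\ge d^\gamma$ for some $\gamma>0$. Under rETH, no learner with running time $d^{o(d/n)}$ succeeds with $n$ paired samples on all $n$-determined instances with $d$ variables. In particular, no polynomial-time learner does.

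*Proof.* See Appendix B.10. ∎

A learner can sample from the concrete model, ignore the blocks, and perturb its own data. Both lower bounds therefore also apply to methods that receive only the two datasets of Abs-LiNGAM, and to noisy abstract observations.

## 5 Related Works

The closest work is Massidda et al. (2024), to whom Equation (1) and the paired-sample setting are due. Their experiments show recovery once the number of paired samples approaches $d$. Massidda et al. (2026) dispense with abstract data when part of the abstraction function is known and a non-collinearity condition holds. Kekić et al. (2023) and Saulus et al. (2026) obtain identifiability from a target variable and from anchor variables, respectively. These works give conditions under which recovery is possible. We know of no earlier computational threshold or time–sample trade-off for learning causal abstractions.

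Solutions of line systems are thin subrepresentations of quiver representations. Reineke (2013) showed that these can describe any projective variety, so hardness without samples is to be expected. Our contribution is that hardness survives random samples up to an exact threshold. The treatment of planes in Theorem 1 resembles the transfer-matrix method for quantum 2-SAT (de Beaudrap and Gharibian, 2016).

Trade-offs between samples and time go back to Decatur et al. (1999), and Blanc et al. (2025) base such trade-offs on NP-hardness in PAC learning. Our masks are related to the use of secret sharing by Bairaktari et al. (2022) to simulate a limited number of samples per task. They also use the cryptographic idea of hiding a small shift in wide uniform noise (Asharov et al., 2012).

## 6 Conclusion

We determined how far the edge equations of a linear abstraction can replace paired samples in an efficient learner. In terms of the largest block, the limit is exactly one third. In terms of the whole model, the optimal running time is $d^{\Theta(d/n)}$ for $n\ge d^{\Omega(1)}$, under rETH.

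Our algorithms need the exact concrete model, known blocks, and noiseless samples. They save paired samples but do not speed up concrete discovery. Our lower bounds are worst-case statements about causal parameters, and in the hard instances the parents explain only an inverse-polynomial share of each child's variance. It remains open whether the threshold persists with noise or with unknown blocks.

## References

- G. Asharov, A. Jain, A. López-Alt, E. Tromer, V. Vaikuntanathan, and D. Wichs. Multiparty computation with low communication, computation and interaction via threshold FHE. *EUROCRYPT*, 2012.
- K. Bairaktari, G. Blanc, L.-Y. Tan, J. Ullman, and L. Zakynthinou. Multitask learning via shared features: Algorithms and hardness. arXiv:2209.03112, 2022.
- S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.
- N. de Beaudrap and S. Gharibian. A linear time algorithm for quantum 2-SAT. *CCC*, 2016.
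- S. Beckers and J. Y. Halpern. Abstracting causal models. *AAAI*, 2019.
- G. Blanc, C. Koch, C. Strassle, and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. *FOCS*, 2025.
- P. Boeken, P. Forré, and J. M. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004, 2024.
- C. Calabro, R. Impagliazzo, V. Kabanets, and R. Paturi. The complexity of Unique $k$-SAT: An isolation lemma for $k$-CNFs. *JCSS*, 74(3), 2008.
- S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. *SIAM Journal on Computing*, 29(3), 1999.
- S. Fan and J. Zhang. Characterizing constructive causal abstraction via intervention composition. arXiv:2612.29649, 2026.
- R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 63(4), 2001.
- A. Kekić, B. Schölkopf, and M. Besserve. Targeted reduction of causal models. arXiv:2311.18639, 2023.
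- P. Koiran. Approximating the volume of definable sets. *FOCS*, 1995.
- S. Lauritzen. Total variation convergence preserves conditional independence. *Statistics & Probability Letters*, 214, 2024.
- R. Massidda, S. Magliacane, and D. Bacciu. Learning causal abstractions of linear structural causal models. *UAI*, 2024. arXiv:2406.00394.
- R. Massidda, D. Bacciu, and S. Magliacane. Learning sufficient extensions of linear causal abstractions. arXiv:2611.37190, 2026.
- M. Reineke. Every projective variety is a quiver Grassmannian. *Algebras and Representation Theory*, 16, 2013.
- T. Saulus, S. Lacoste-Julien, and D. Sridhar. Unsupervised causal abstractions discovery. arXiv:2606.19594, 2026.
- L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.

# Appendix

Appendix A collects the notation. Appendix B contains the proofs in the order of the statements, followed by an auxiliary result on faithfulness.

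## A Glossary

| Notation | Meaning |
|---|---|
| $d,\ b,\ n$ | Numbers of concrete variables, abstract variables, and paired samples |
| $N_j,\ N$ | Size of block $j$, largest block size |
| $W,\ M,\ t_j$ | Concrete weights, abstract weights, abstraction vectors |
| $D_j,\ y_j,\ \mathbf E$ | Concrete, abstract, and exogenous values of the samples |
| $V_j,\ U_j$ | Subspaces computed by Algorithm 1 |
| $B_j,\ u_i,\ \lambda_j$ | Matrices, solution, and multipliers of a line system |
| $w_a,\ \Phi_a$ | Restrictions of $t_a$ and $\mathbf E$ to the front of block $a$ |

## B Proofs

### B.1 Lemma 1 (Parent Budget) and Example 1

The concrete data matrix has a density. By Fubini's theorem, we may therefore exclude a Lebesgue null set of values of $D_i$ that depends on the other blocks of data. In particular, $y_i\neq0$ almost surely.

**Items 1 and 2.** A fitting pair satisfies $D_iA_{ij}t_j'=m_{ij}'y_i$, so $t_j'\in V_j$. On each edge, $t_i'$ is a multiple of $A_{ij}t_j'$. Downward induction gives $t_i'\in U_i$. If $U_i$ is a line, the equation $D_it_i'=y_i\ne0$ determines $t_i'$. Item 2 follows from the choice of $U_i$.

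**Item 3.** Put $A_{jj}=I$. Starting from $\mathbb R^{N_j}$, impose the conditions $D_iA_{ij}v\in\mathbb Ry_i$ one at a time, where $i$ runs over $j$ and its parents in a fixed order. Let $V$ and $V'$ be the spaces before and after the step for $i$.

The space $S=A_{ij}V$ contains $t_i$ and does not depend on $D_i$. Almost surely, $D_i$ has rank $\min(n,\dim S)$ on $S$. There are two cases.

- If $\dim S\le n$, then $D_i$ is injective on $S$. Since $y_i=D_it_i$, we get $A_{ij}V'=\mathbb Rt_i$.
- If $\dim S>n$, then $D_iA_{ij}$ maps $V$ onto $\mathbb R^n$. Hence $\dim V'=\dim V-(n-1)$.

An unsolved parent $i$ has $\dim A_{ij}V_j\ge2$, so its step falls in the second case. If such a parent exists, then $\dim V_j\ge2$, and the step for $j$ also falls in the second case. Thus $\dim U_j\le\dim V_j\le N_j-(k+1)(n-1)$. Item 2 gives $\dim U_j\geq2$. ∎

**Example 1.** A spanning tree gives invertible matrices $C_i$, depending only on $W$, such that every admissible pair has $t_i'\in\mathbb R^*C_it_1'$. Impose the $b$ conditions $D_iC_iv\in\mathbb Ry_i$ in turn. By the two cases above, each step leaves either a line, or a space of dimension at least two that is smaller by $n-1$ dimensions. Since $N-b(n-1)\le1$, the final space is $\mathbb Rt_1$. The samples then fix the scale of every $t_i$. ∎

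### B.2 Lemma 2 (Linearization)

By Lemma 1, the vectors of solved nodes are known, and no edge leads from an unsolved node to a solved one. The conditions that involve only solved nodes hold because the true pair fits. Up to rescaling, (2) lists all remaining conditions of Definitions 1 and 2, and none of them involves two components. This proves the first claim.

For $y\neq0$, the condition $z\in\mathbb R^*y$ is equivalent to $(y^\top y)z=(y^\top z)y$ and $y^\top z\ne0$. So (2) has the form

$$Q(\mu)v=0,\qquad \ell(v)\ne0\ \text{ for all }\ell\in L, \tag{6}$$

where $Q$ is affine in $\mu$ and $L$ is a set of $O(d^2)$ linear forms. A real vector space is not a finite union of proper subspaces. Hence $\mu$ is feasible exactly when appending any one $\ell\in L$ as a row increases the rank of $Q(\mu)$.

In that case, let $z_0,z_1,\dots$ be a basis of the kernel. For each $\ell\in L$, the expression $\ell(\sum_k\theta^kz_k)$ is a nonzero polynomial in $\theta$ of degree less than $d$. Some $\theta\in\{0,\dots,d|L|\}$ therefore gives a solution. ∎

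### B.3 Theorem 1 (Above One Third)

Fix a component $K$. Call a node $j$ of $K$ *planar* if $\dim U_j=2$, and *large* otherwise. Since $N\le3n-1$, item 3 of Lemma 1 shows that a node with two or more parents in $K$ is planar. By item 2, the children of a large node are large.

**Cycles are planar.** Ignoring directions, consider a cycle of $K$ or a path between two planar nodes. Suppose that it contains a large node, and take the one of highest index. This node has two neighbours on the cycle or path. Neither is its child, because a child would be large and have a higher index. So it has two parents in $K$, which is impossible.

Choose a spanning tree of $K$. Every solution of (2) can be rescaled so that $\mu=1$ on the tree, and we only consider such solutions. If $K$ has no other edge, this leaves one candidate for $\mu$. Otherwise, the planar nodes span a subtree, and every non-tree edge joins two of them.

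**At most two candidates.** Let $Z$ be the space of tuples $z=(v_j)$, indexed by the planar nodes, such that $v_j\in U_j$ and $A_{ij}v_j=v_i$ on the subtree. By Lemmas 1 and 2, every solution restricts to a nonzero element of $Z$.

For an edge between planar nodes, item 2 of Lemma 1 shows that $A_{ij}$ is injective on $U_j$. An element of $Z$ that vanishes at one node thus vanishes at all nodes, and $\dim Z\le2$.

For a non-tree edge $i\to j$, define linear maps on $Z$ by $f(z)=A_{ij}v_j$ and $g(z)=v_i$. The map $g$ is injective, and a solution satisfies $f(z)=\mu_{ij}g(z)$. If $f$ is a scalar multiple of $g$ for every non-tree edge, there is one candidate for $\mu$.

Otherwise, take an edge for which $f$ is not a multiple of $g$. Then $\dim Z=2$, since the true pair gives a nonzero $z$ with $f(z)\in\mathbb Rg(z)$. This relation cannot hold for all $z$: applied to a basis $z_1,z_2$ and to $z_1+z_2$, it would force a common factor. So some $2\times2$ minor of $[f(z)\ \ g(z)]$ is a nonzero quadratic form on $Z$. It vanishes on at most two lines, and each line determines at most one $\mu$.

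**The algorithm.** Test the candidates with Lemma 2. At least one is feasible. Each component requires at most one square root, and arithmetic and sign tests with one square root take a constant number of ordinary operations. The total time is polynomial.

Finally, the normalization on the tree leaves one common scale per component. So the fitting pair is unique exactly when each component has one feasible $\mu$ and the kernel of its $Q(\mu)$ is a line. ∎

### B.4 Theorem 2 (Time for Samples)

By item 3 of Lemma 1, node $j$ has at most $N_j/(n-1)$ unsolved parents. Every component therefore has $r\le d/(n-1)\le2d/n$ edges. If $r=0$, apply Lemma 2 directly.

Otherwise, we use the following result (Basu et al., 2006, Chapter 13). Given $s$ real polynomials of degree at most $\delta$ in $r$ variables, one can find a point realizing each realizable sign pattern in $(s\delta)^{O(r)}$ operations. The coordinates of each point are rational functions of a real root of a univariate polynomial of degree $\delta^{O(r)}$. Signs of further polynomials of degree at most $\delta$ at these points can be evaluated within the same bound. On integer inputs, bit lengths grow by a factor of at most $(s\delta)^{O(r)}$.

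By (6), feasibility depends only on which coordinates of $\mu$ vanish and on the ranks of $O(d^2)$ matrices that are affine in $\mu$. The rank of a real matrix $R$ is determined by which coefficients of the characteristic polynomial of $R^\top R$ vanish. Feasibility is thus determined by the signs of $O(d^3)$ polynomials in $\mu$ of degree at most $2d$. We compute them by interpolation in time $d^{O(r)}$.

Since a feasible $\mu$ exists, one of the sample points is feasible. At that point, we carry out Lemma 2 by Cramer's rule. This takes polynomially many sign evaluations of polynomials in $\mu$ of degree $O(d)$. The total time is $d^{O(d/n)}$. ∎

### B.5 Lemma 3 (Encoding)

**Variables.** Partition the variables into groups. For a group $g=(x_1,\dots,x_m)$, create vertices $o_g$ and $o_g'$ with space $(\mathbb R^2)^{\otimes m}$. Join them by two parallel arrows with matrices $I$ and $\sum_{l=1}^m2^{l-1}S_l$, where $S_l$ swaps the two coordinates of the $l$-th factor.

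For $x_1,\dots,x_m\in\{\pm1\}$, the vector $\bigotimes_l(1,x_l)$ is an eigenvector of the second matrix with eigenvalue $\sum_l2^{l-1}x_l$. These $2^m$ eigenvalues are distinct and nonzero, and each has the sign of $x_m$. So the two arrows are satisfied exactly when both vertices carry the same such vector, up to scale. We place $x$ last in its group, and we let $j,j'$ be the two arrows of that group.

A clause with literals $\epsilon_1x_1,\epsilon_2x_2,\epsilon_3x_3$, where $\epsilon_l=\pm1$, is satisfied exactly when these three values sum to $-1$.

**Form (a).** Use groups of size one. For each clause, add a vertex with coordinates $(c_0,c_1,c_2)$. Add arrows from it to the vertices $o_g$ of its three variables, given by

$$(c_0,\epsilon_1c_1),\qquad(c_0,\epsilon_2c_2),\qquad\big(c_0,-\epsilon_3(c_0+c_1+c_2)\big).$$

The first two arrows force the vector to be a multiple of $(1,\epsilon_1x_1,\epsilon_2x_2)$. The third then holds exactly when the clause is satisfied.

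**Form (b).** Use at most $k$ groups of size at most $q$, placed at the leaves of a balanced binary tree. Each tree node becomes a vertex, with a first coordinate $c_0$ and one coordinate for each variable below it. Add an arrow from each node to each of its children, given by coordinate projection. Add an arrow from $o_g$ to the leaf of $g$ that selects the coordinates $(1,x_1,\dots,x_m)$ of the tensor product.

By induction from the leaves, each tree node must carry a multiple of the vector that consists of $1$ and the values of its variables.

Finally, add a vertex with a first coordinate and one coordinate per clause, and two arrows from the root to it. One writes $c_0$ in every coordinate. The other writes $c_0$ in the first coordinate and, for each clause, minus the sum of its literals. Both can hold exactly when all clauses are satisfied.

Each level of the tree has total dimension $O(\nu)$, which gives the stated size. In both forms, solutions up to scale correspond bijectively to satisfying assignments, and they have the normalization required by Definition 4. ∎

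### B.6 Lemma 4 (Padding)

The pair (5) satisfies (1), by (4) and the identity $B_{ij}u_j=\lambda_{ij}u_i$. No $t_a$ has a zero entry, so the pair is admissible.

**Condition 1.** Take any admissible pair $(T',M')$ and put $c_a=\Delta_a^{-1}\operatorname{core}(t_a')$, which is nonzero. By (1) and (4), $B_{ij}c_j=m_{ij}'c_i$ for both ends $i$ of each arrow $j$. At the tail, this makes $c_j$ a nonzero multiple of the tail's vector. At the head, it then gives the equation of the arrow.

The vertex vectors thus solve the line system. By rigidity, $c_a=\alpha_a'u_a$ with $\alpha_a'\ne0$. Substituting back shows that $(T',M')$ has the form (5), with some parameters $\alpha_a'$ and $p_a'$. In particular, $M'$ is a rescaling of $M$.

**Condition 2.** For a vertex $i$, form (5) confines $t_i'$ to a fixed $n$-dimensional space that contains $t_i$. Almost surely $D_i$ is injective on this space, so every fitting pair has $t_i'=t_i$.

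Given these vectors, (5) confines $t_j'$, for each arrow $j$, to an $n$-dimensional space parametrized linearly by $(\alpha_j',p_j')$. This space contains $t_j$ and does not depend on the samples. Hence $t_j'=t_j$ almost surely. Finally, $T$ determines $M$ by (1).

**Condition 3.** In both models, every directed path is a single edge. The effect of a concrete variable on its own abstract variable is its entry in $t_i$. Its effect on a child $Y_j$ is $m_{ij}$ times that entry. These effects are nonzero, so no paths cancel. For each value of the $w_a$, Lemma 7 below shows that both models are faithful for almost every $\sigma$. ∎

### B.7 Lemma 5 (Simulation)

All vector norms are maximum norms.

**A typical event.** Put $G=100d^2$ and condition on $\sigma$. The entries of $\mathbf E$ are independent and nonnegative, with densities at most $1$ and means at most $2$. Each exceeds $G$ with probability at most $2/G$.

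By cofactor expansion, each entry of $\Phi_a^{-1}$ almost surely has the form $1/(e+z)$, where $e$ is an entry of $\Phi_a$ and $z$ is independent of $e$. So its magnitude also exceeds $G$ with probability at most $2/G$.

There are at most $d/n$ vertices and arrows, hence at most $2d^2$ entries of the two kinds. With probability at least $0.96$, all have magnitude at most $G$. Fix such $\sigma$ and $\mathbf E$.

**The remainder is small.** Outside its front, $t_a$ equals $\alpha_ag_a$, where $g_a$ does not depend on $w_a$. By (5), $\|g_i\|\le1$ for vertices and $\|g_j\|\le2d\Gamma$ for arrows. Let $\Psi_a$ consist of the columns of $\mathbf E$ in block $a$ outside the front. The abstract structural equations give $y_a=\Phi_aw_a+\alpha_a\xi_a$, where

$$\xi_i=\Psi_ig_i\ \text{ for vertices},\qquad \xi_j=\Psi_jg_j+\sum_{i\to j}\frac{\lambda_{ij}}{\alpha_i}\,y_i\ \text{ for arrows}.$$

For vertices, $\|\xi_i\|\le dG$ and $\|y_i\|\le2\Gamma dG$. Hence $\|\xi_j\|\le6\Gamma d^2G$ for arrows. In both cases, the vector $\zeta_a=\Phi_a^{-1}\xi_a/\Gamma_a$ satisfies

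$$\|\zeta_a\|\le\eta:=\frac{6d^3G^2}{\Gamma}=\frac{6\cdot10^{-4}}{d}.$$

**One block.** Order the vertices before the arrows, and condition on the fronts that precede $a$. This fixes $\zeta=\zeta_a$. The vector $\omega=w_a/\Gamma_a$ is still uniform on $[1,2]^n$, and

$$\Phi_a^{-1}y_a/\Gamma_a=\omega+\omega_1\zeta,\qquad \Phi_a^{-1}\tilde y_a/\Gamma_a=\omega.$$

The map $\omega\mapsto\omega+\omega_1\zeta$ has determinant $1+\zeta_1$. Its inverse is $\omega\mapsto\omega-\omega_1\zeta/(1+\zeta_1)$, which moves points of $[1,2]^n$ by at most $4\eta$. So $\omega+\omega_1\zeta$ has density at least $1-\eta$ on $[1+4\eta,2-4\eta]^n$. Its total variation distance from $\omega$ is at most

$$1-(1-\eta)(1-8\eta)^n\le9n\eta.$$

**All blocks.** Given $\mathbf E$, the $\tilde y_a$ are independent. The earlier fronts determine the earlier vectors $y$, so by convexity the last bound also holds when we condition only on those vectors. Coupling the blocks one at a time gives total distance at most $9d\eta<0.01$. Adding the probability $0.04$ of the atypical event proves the claim. ∎

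### B.8 Lemma 6 (Reduction)

Build $W$ from (4), generate $(\sigma,D,\tilde y)$, and run the learner. None of these steps uses the solution of the line system. Return the product of the four signs that the learner reports on the edges into $j$ and $j'$.

Let $i,i'$ be the common ends of these arrows. By (5), the product of the four weights is

$$\lambda_j\lambda_{j'}\left(\frac{\alpha_j\alpha_{j'}}{\alpha_i\alpha_{i'}}\right)^2,$$

and rescaling multiplies it by a positive number. By Lemmas 4 and 5, the answer is correct with probability at least $2/3-1/20$.

It remains to remove the real numbers, which we do by a discretization argument as in Koiran (1995). The whole procedure makes $\tau'=\tau+d^{O(1)}$ operations on $O(\tau')$ independent standard uniform or exponential variables, which we draw in advance.

Fix all but one of these variables. The computation tree has $2^{O(\tau')}$ nodes, and each tests the sign of a rational function of degree $2^{O(\tau')}$ in the remaining variable. So the real line splits into $2^{O(\tau')}$ intervals and points on each of which the output is constant.

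Replace the variables, one at a time, by rational random variables whose distribution functions are uniformly within $2^{-C\tau'}$ of the original ones. For a large constant $C$, the law of the output changes by less than $1/100$ in total. The replacements have length $O(\tau')$ and can be sampled in time polynomial in $\tau'$.

By our definition of time, a Turing machine runs the resulting procedure in time $(\tau d)^{O(1)}$. It is correct with probability at least $2/3-1/20-1/100>3/5$. ∎

### B.9 Theorem 3 (Hardness at One Third)

If a randomized polynomial-time algorithm finds the solution of every uniquely satisfiable 3-CNF formula, then $\mathrm{NP}=\mathrm{RP}$ (Valiant and Vazirani, 1986).

A 3-CNF formula converts into a 1-in-3 formula of linear size, with a bijection between solutions. Write it as a circuit of conjunctions and negations. Replace each gate $z=x\wedge x'$ by the clauses $(z,a,\neg x)$, $(z,a',\neg x')$ and $(a,a',a'')$, with fresh variables $a,a',a''$. For each value of $x,x'$, these clauses have exactly one solution, and it has $z=x\wedge x'$. Force the output literal $z$ to be true by the clause $(z,\neg z,\neg z)$.

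Now take a uniquely satisfiable 1-in-3 formula. For each variable, apply Lemma 3(a) and pad the system without leftover variables. By (3), $N=3n$ and $d\le3nb$, where $b=O(\nu)$.

For the first claim, keep $n$ fixed. For the second, take $n=(3b)^{\lceil1/\varepsilon\rceil}$, so that $d\le n^{1+\varepsilon}$ and $n\ge d^{1-\varepsilon}$. In both cases $d=\nu^{O(1)}$.

Given a polynomial-time learner, Lemma 6 and majority voting recover every variable in randomized polynomial time. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

### B.10 Theorem 4 (Optimal Trade-off)

We use two known results.

- If uniquely satisfiable 3-CNF formulas on $m$ variables can be solved in randomized time $O(2^{\varepsilon m})$ for every $\varepsilon>0$, then rETH fails (Calabro et al., 2008).
- For every $\varepsilon>0$, a 3-CNF formula on $m$ variables can be written in time $2^{\varepsilon m}m^{O(1)}$ as a disjunction of at most $2^{\varepsilon m}$ 3-CNF formulas on the same variables, each with $O_\varepsilon(m)$ clauses (Impagliazzo et al., 2001).

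If the original formula has exactly one solution, so does one of the disjuncts. By the conversion in Appendix B.9, it therefore suffices to solve uniquely satisfiable 1-in-3 formulas of size $\nu$ in randomized time $2^{o(\nu)}$.

For a constant $C$ chosen below, put

$$q=\lfloor\log_2n(d)\rfloor,\qquad \kappa(d)=q\left\lfloor\frac{d}{C\,n(d)}\right\rfloor.$$

For large $d$, the assumptions give $\kappa(d)=\Theta((d/n)\log d)$. Given a large $\nu$, take the least $d$ with $\kappa(d)\ge\nu$. Since $n$ is nondecreasing,

$$(d/n)\log d=O(\kappa(d-1))=O(\nu).$$

As $d/n\to\infty$, both $d$ and $d^{o(d/n)}$ are $2^{o(\nu)}$.

Apply Lemma 3(b), for which $k=\lceil\nu/q\rceil\le d/(Cn)$. The norm is at most $2^q\le n\le d$. By (3) and the bound on out-degrees, the blocks have total size $O(kn+\nu\log\nu)$.

For large $d$ we have $\nu\le kq\le d$, and so $\nu\log\nu\le kq\log d\le kn$. The total size is thus at most $Ckn\le d$, if $C$ is a large enough absolute constant. We pad to exactly $d$ variables.

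Given a learner with running time $d^{o(d/n)}$, Lemma 6 and majority voting now recover every variable in time $2^{o(\nu)}$. This contradicts rETH. ∎

### B.11 Faithfulness of Two-Layer Models

**Lemma 7 (Two-Layer Faithfulness).** Consider a linear SCM with fixed weights in which every variable is a root or a leaf. Suppose that each exogenous term is a nonzero linear combination of its own group of independent exponential variables. Then the model is faithful for almost every vector $\rho$ of rates.

*Proof.* It suffices to consider single variables $Z,Z'$ that are d-connected given a set of variables $C$. Suppose that they are independent given $C$ for a set of rates of positive measure.

**Extension to all rates.** This step follows the analyticity argument of Boeken et al. (2024). Any subvector of the model is a surjective linear image $Le$ of the vector $e$ of exponentials. Its density at $z$ is a constant multiple of

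$$\Big(\prod_l\rho_l\Big)\int_{e\ge0,\ Le=z}\exp(-\rho^\top e)\,de,$$

which is analytic in $\rho>0$. Conditional independence means that $p_{Z,Z',C}\,p_C=p_{Z,C}\,p_{Z',C}$ almost everywhere. By Fubini's theorem, at almost every point this identity holds for a set of rates of positive measure. By analyticity, it holds there for all rates. The independence therefore survives any positive scaling of the exogenous terms.

**Reduction to a path.** Take a shortest d-connecting path. Its inner leaves lie in $C$, and its roots lie outside $C$. It has no chord, since a chord would give a shorter d-connecting path.

Multiply the exogenous terms of roots off the path by $\varepsilon$, and those of leaves off the path by $1/\varepsilon$. Divide the corresponding variables by the same factors. The result has the original exogenous terms, and every edge weight off the path is multiplied by $\varepsilon$ or $\varepsilon^2$.

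As $\varepsilon\to0$, the reduced forms converge to an invertible matrix, so the laws converge in total variation. Such limits preserve conditional independence (Lauritzen, 2024). Hence, in the model formed by the path alone, $Z$ and $Z'$ are independent given the inner leaves $C'$. This holds for every positive scaling of its exogenous terms.

**Contradiction.** The path has $k\ge1$ roots and $k-1$ inner leaves. Multiply the exogenous terms of all its leaves by $\varepsilon$. Walking along the path expresses $Z'$ as a linear function of $Z$ and $C'$, up to a mean-square error of order $\varepsilon^2$. So $\mathbb E\operatorname{Var}(Z'\mid Z,C')\to0$.

On the other hand, $\mathbb E\operatorname{Var}(Z'\mid C')$ can only decrease if we also condition on the exogenous terms of the leaves. Given these, $C'$ reveals $k-1$ linear forms in the roots, and $Z'$ is a nonzero multiple of the last root plus a known term. The $k-1$ forms and the last root are linearly independent, so they have a joint density. The resulting expected variance is positive and does not depend on $\varepsilon$.

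For small $\varepsilon$ the two expected variances differ, which contradicts the conditional independence. ∎
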